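# How many Fourier transforms replace a slice? Worst-case efficiency in single-index inverse regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fourier transforms of the response are used in inverse regression as a substitute for slicing, and finitely many of them span the inverse mean space. We ask how many are needed to estimate it as accurately as slicing does. We consider single-index models with normal predictors and a response in $\{0,\dots,K-1\}^q$, allow the best frequencies and weights for each model, and study the worst-case efficiency relative to sliced inverse regression. Efficiency is measured by the squared correlation that determines the asymptotic variance. For fixed $q$, one cut per response component, and a fixed nondegenerate joint law of the index and the slices, the efficiency converges to a staircase as $K\to\infty$. Each further factor $\log^2K$ in the number of frequencies recovers one more order of interaction between the cuts. When one rectangular slice of probability one half determines the inverse mean, the number of frequencies needed to guarantee efficiency one half is $(2+\log K)^{\Theta(\sqrt q)}$, for all $K\ge3$ and large $q$. For $K=2$, two frequencies suffice.

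**KEYWORDS**
Asymptotic efficiency; Fourier transform; Multivariate response; Sliced inverse regression; Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction (Li 1991; Cook 1998) replaces a predictor $\mathbf X\in\mathbb R^p$ by linear combinations $\boldsymbol\beta^{\mathrm T}\mathbf X$ such that the response $\mathbf Y\in\mathbb R^q$ is independent of $\mathbf X$ given $\boldsymbol\beta^{\mathrm T}\mathbf X$. The smallest column space of such a $\boldsymbol\beta$ is the central subspace. Sliced inverse regression (SIR) estimates directions in it by partitioning the range of $\mathbf Y$ and averaging $\mathbf X$ within each part. The effect of the partition was studied by Hsing and Carroll (1992) and Zhu and Ng (1995). For a multivariate response the number of hypercube slices grows exponentially with $q$, which has motivated marginal and projective methods (Saracco 2005; Li et al. 2008).

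The Fourier transform (FT) approach (Zhu and Zeng 2006; Zhu et al. 2010) uses the functions $\exp(\mathrm i\boldsymbol\omega_j^{\mathrm T}\mathbf Y)$, $j=1,\dots,t$, in place of slice indicators. Weng and Yin (2018) showed that finitely many frequencies span the inverse mean space, and that FT and SIR span the same space for a categorical response. They also found that about 50 frequencies gave stable estimates, for univariate and multivariate responses alike. Weng and Yin (2022) derived optimal minimum discrepancy estimators for a given set of frequencies.

Equality of spans does not compare variances, and optimal weighting for given frequencies does not say how much those frequencies retain. This leaves a question that seems not to have been asked: *how many frequencies does it take to be sure of doing as well as a few slices?* To answer it we let the frequencies depend on the true model, and we let the Fourier coefficients be combined in the best way.

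The closest mathematical work is in communication complexity. The discrepancy of the $K\times K$ greater-than matrix has order $1/\log K$ (Srinivasan and Yehudayoff 2023, building on Kwapień and Pełczyński 1970). Approximating that matrix entrywise requires rank at least of order $\log^2K$ (see Alon et al. 2013). Approximating a conjunction of $q$ bits requires polynomial degree of order $\sqrt q$ (Nisan and Szegedy 1994), and degree bounds yield rank bounds for composed matrices (Razborov 2003; Shi and Zhu 2009; Lee and Zhang 2010; Sherstov 2011). We borrow tools from these papers.

An entrywise bound, however, says only that each short trigonometric sum is inaccurate somewhere. An efficiency bound needs one response distribution under which all such sums, with arbitrary real frequencies and unrestricted coefficients, correlate poorly with the target. These sums do not form a convex set, so the usual minimax argument does not supply that distribution. Kamath et al. (2020) give squared-loss bounds for feature maps chosen before the target. Here the frequencies are chosen after it.

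Our contributions concern single-index models with normal predictors and $\mathbf Y\in\{0,\dots,K-1\}^q$.

(A). For fixed $q$ and $2^q$ hypercube slices of positive probability, we find the exact limiting worst-case efficiency when $\log^{2D}K\ll t\ll\log^{2D+2}K$. It is the share of the SIR signal carried by interactions of order at most $D$. For $q=1$ the efficiency has order $\min(1,t/\log^2K)$ for every $t$.

(B). When one balanced rectangular slice determines the inverse mean and $K\ge3$, we find the worst-case efficiency up to absolute constants for $t\ge q^2(2+\log K)^2$. The upper bound holds for every $t$. With only three levels per component, efficiency one half requires $\exp\{\Theta(\sqrt q)\}$ frequencies as $q$ grows. With two levels it requires at most two.

(C). The guarantees in (A), and in (B) for $K\ge3$, are attained on average by an explicit frequency distribution that does not depend on the model.

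Section 2 defines the estimators, their efficiency and the frequency distribution. Sections 3 and 4 contain results (A) and (B). Section 5 gives two exact numerical examples, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation method and efficiency

Throughout, $\mathbf X\sim N_p(\boldsymbol\mu,\Sigma)$ with $p\ge2$ and $\Sigma$ positive definite. The index $U=\boldsymbol\beta^{\mathrm T}(\mathbf X-\boldsymbol\mu)$ is a scalar with variance one, and $\mathbf Y$ is independent of $\mathbf X$ given $U$. Unless stated otherwise, $\mathbf Y\in\{0,\dots,K-1\}^q$ with $K\ge2$. We write
$$\ell=2+\log K .$$

Let $\boldsymbol\phi(\mathbf Y)$ be a vector of bounded real functions. Let $R^2(\boldsymbol\phi)$ be the squared multiple correlation of $U$ with $\boldsymbol\phi(\mathbf Y)$. From a random sample of size $n$, compute the covariance matrix $\hat\Sigma$ of $\mathbf X$, the covariance matrix $\hat\Gamma$ of $\boldsymbol\phi(\mathbf Y)$, and their cross-covariance $\hat H$. For a nonnegative definite weight $\hat W$, let $\hat{\boldsymbol\beta}$ be the leading eigenvector of
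$$\hat\Sigma^{-1}\hat H\hat W\hat H^{\mathrm T}.\tag{1}$$

With slice indicators and the Moore–Penrose inverse $\hat W=\hat\Gamma^+$, this is SIR. With
$$\boldsymbol\phi_{\boldsymbol\omega}(\mathbf y)=\{\cos(\boldsymbol\omega_j^{\mathrm T}\mathbf y),\ \sin(\boldsymbol\omega_j^{\mathrm T}\mathbf y)\}_{j=1}^t$$
and $\hat W=I$, it is the estimator of Weng and Yin (2018). With $\boldsymbol\phi_{\boldsymbol\omega}$ and $\hat W=\hat\Gamma^+$, we call it weighted FT. This is a canonical correlation estimator of the kind studied by Fung et al. (2002).

Choose affine coordinates in which $\mathbf X=(U,\mathbf X_0^{\mathrm T})^{\mathrm T}\sim N(\mathbf 0,I_p)$. Write an estimated direction as $(1,\hat{\mathbf b}^{\mathrm T})^{\mathrm T}$, so that the true slope is $\mathbf 0$. The following calculation is of a standard type (compare Chen and Li 1998; Cook and Ni 2005).

**Proposition 2.1:** *Fix $\boldsymbol\phi$, and suppose that $\boldsymbol\theta=\mathrm{Cov}\{\boldsymbol\phi(\mathbf Y),U\}\neq\mathbf0$.*

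(1) *If $\hat W\to W$ in probability and $\boldsymbol\theta^{\mathrm T}W\boldsymbol\theta>0$, the estimator (1) satisfies*
$$\sqrt n\,\hat{\mathbf b}\to N\{\mathbf0,(\rho^{-2}-1)I\},\qquad \rho=\mathrm{corr}\{U,\boldsymbol\theta^{\mathrm T}W\boldsymbol\phi(\mathbf Y)\}.$$
*Here $\rho^2\le R^2(\boldsymbol\phi)$, with equality for $\hat W=\hat\Gamma^+$.*

(2) *Let $\hat{\mathbf b}=\mathcal G(\hat\Sigma^{-1}\hat H)+o_p(n^{-1/2})$, where $\mathcal G$ is differentiable at $\mathbf e_1\boldsymbol\theta^{\mathrm T}$. Suppose that $\mathcal G\{(1,\mathbf b^{\mathrm T})^{\mathrm T}\boldsymbol\vartheta^{\mathrm T}\}=\mathbf b$ for all $(\mathbf b,\boldsymbol\vartheta)$ near $(\mathbf0,\boldsymbol\theta)$. Then the limiting covariance of $\sqrt n\,\hat{\mathbf b}$ is at least $\{R^{-2}(\boldsymbol\phi)-1\}I$.*

Thus $R^2(\boldsymbol\phi_{\boldsymbol\omega})$ limits every smooth, Fisher consistent use of the coefficients $\hat\Sigma^{-1}\hat H$, and weighted FT attains the limit. Let $\lambda>0$ be the value of $R^2$ for the slices under comparison, which is the population SIR eigenvalue. We define the *efficiency* of the frequencies as
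$$\mathrm{eff}(\boldsymbol\omega)=R^2(\boldsymbol\phi_{\boldsymbol\omega})/\lambda .$$
The asymptotic variance of SIR divided by that of weighted FT equals $\mathrm{eff}\cdot(1-\lambda)/(1-\lambda\,\mathrm{eff})$. When $\mathrm{eff}\le1$, this ratio lies between $(1-\lambda)\,\mathrm{eff}$ and $\mathrm{eff}$.

### 2.2. Choice of ω

An *elementary frequency* is $(2\pi k/K)\mathbf e_j$, where $j$ is uniform on $\{1,\dots,q\}$ and, independently,
$$\Pr(k=l)=\frac1{2\ell\min(l,K-l)},\qquad l=1,\dots,K-1 .$$
These probabilities sum to at most $(1+\log K)/\ell$. The remainder, which is at least $1/\ell$, is assigned to $k=0$. Let $\gamma_D$ be the law of the sum of $D$ independent elementary frequencies. A draw from $\gamma_D$ has at most $D$ nonzero coordinates, and their sizes range over all scales.

The next proposition is Maurey's sampling argument (see Barron 1993), written in terms of correlation.

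**Proposition 2.2:** *Let $I_1,\dots,I_q$ be intervals of integers. Let $Q=\sum_ka_kQ_k$, where each $Q_k$ is a product of at most $D$ factors of the form*
$$q^{-1}\sum_{j\in J}1(y_j\notin I_j),\qquad J\subseteq\{1,\dots,q\}.$$
*Put $M=\ell^D\sum_k|a_k|>0$. If $\boldsymbol\omega_1,\dots,\boldsymbol\omega_t$ are drawn independently from $\gamma_D$, then*
$$\mathrm E_{\boldsymbol\omega}R^2(\boldsymbol\phi_{\boldsymbol\omega})\ \ge\ \frac{\mathrm{Cov}^2\{U,Q(\mathbf Y)\}}{\mathrm{Var}\,Q(\mathbf Y)+M^2/t}.$$

### 2.3. Algorithm

Given $D$ and $t$, the procedure is as follows.

1. Draw $\boldsymbol\omega_1,\dots,\boldsymbol\omega_t$ from $\gamma_D$, independently of the data.
2. Compute $\hat\Sigma$, $\hat\Gamma$ and $\hat H$ for $\boldsymbol\phi_{\boldsymbol\omega}$.
3. Return the leading eigenvector of $\hat\Sigma^{-1}\hat H\hat\Gamma^+\hat H^{\mathrm T}$.

## 3. Hypercube slices

Cut each response component once. Put $B_j=1(Y_j>c_j)$, so that $\mathbf B=(B_1,\dots,B_q)$ labels $2^q$ slices. Fix a joint law $\mathcal L$ of $(U,\mathbf B)$ that is *nondegenerate*: every slice has positive probability and $\lambda=\mathrm{Var}\,\mathrm E(U\mid\mathbf B)>0$. This fixes the asymptotic variance of SIR, however the response is distributed within the slices.

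The efficiency that $t$ frequencies can guarantee is
$$\mathcal E_K(t;\mathcal L)=\inf_{\text{models}}\ \sup_{\boldsymbol\omega_1,\dots,\boldsymbol\omega_t\in\mathbb R^q}\mathrm{eff}(\boldsymbol\omega).$$
The infimum is over all cut points and all models of Section 2.1 in which $(U,\mathbf B)$ has law $\mathcal L$.

Let $\lambda_D$ be the squared multiple correlation of $U$ with all products of at most $D$ of the $B_j$. Thus $\lambda_1$ corresponds to main effects, $\lambda_2$ adds two-factor interactions, and $0=\lambda_0\le\lambda_1\le\dots\le\lambda_q=\lambda$.

**Proposition 3.1:** *Let $\mathcal L$ be nondegenerate. There is a constant $C$, depending only on $q$ and $\mathcal L$, such that for all $K\ge2$, $t\ge1$ and $D\in\{0,\dots,q\}$,*
$$\frac{\lambda_D/\lambda}{1+C\ell^{2D}/t}\ \le\ \mathcal E_K(t;\mathcal L)\ \le\ \min\left\{1,\ \left(\sqrt{\frac{\lambda_D}{\lambda}}+\frac{C\sqrt t}{\ell^{D+1}}\right)^2\right\}.\tag{2}$$
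*In every model of the class, the expected efficiency of frequencies drawn from $\gamma_D$ is at least the left-hand side. Consequently:*

(1) *If $K\to\infty$, $t/\log^{2D}K\to\infty$ and $t/\log^{2D+2}K\to0$, then*
$$\mathcal E_K(t;\mathcal L)\to\lambda_D/\lambda .$$
*The last condition is unnecessary when $D=q$.*

(2) *If $k$ is the smallest index with $\lambda_k>0$, then $\mathcal E_K(t;\mathcal L)$ has order $\min(1,t/\log^{2k}K)$, uniformly in $K$ and $t$.*

For $q=1$, a single cut is therefore worth an order of $\log^2K$ frequencies. For $q\ge2$ and $t=o(\log^4K)$, FT asymptotically guarantees no more than an additive combination of the marginal slice indicators. If $\lambda_{q-1}<\lambda$, its guarantee cannot approach that of hypercube slicing while $t=o(\log^{2q}K)$.

**Remark 3.1:** The upper bounds here and in Section 4 also hold for continuous responses. Add independent noise $\boldsymbol\epsilon$, uniform on $(-1/2,1/2)^q$, to the responses constructed in the proofs. The slices remain observable. For a trigonometric sum $h$, the function $\mathrm E\{h(\mathbf Y+\boldsymbol\epsilon)\mid\mathbf Y\}$ has the same frequencies, the same covariance with $U$, and no larger variance. Hence the noise cannot raise the efficiency. Letting $K\to\infty$ shows that, over all continuous univariate responses, no finite $t$ guarantees a positive efficiency relative to a median split.

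## 4. One slice with many responses

We now let $q$ grow and compare FT with the simplest multivariate slicing. A *one-slice model* has a box $A=I_1\times\dots\times I_q$ such that $\Pr(\mathbf Y\in A)=1/2$ and $\mathrm E(U\mid\mathbf Y)$ is a nonzero function of $1(\mathbf Y\in A)$. For example, the predictors may affect only whether any of $q$ graded outcomes reaches its top grade.

In such a model, SIR with the two slices $A$ and $A^c$ has the largest possible $R^2$. Also $\lambda\le(\mathrm E|U|)^2=2/\pi$, so efficiency and the variance ratio agree within an absolute constant.

SIR need not be told $A$. A candidate box $A'$ has population eigenvalue $\lambda\,\mathrm{corr}^2(1_A,1_{A'})$. For fixed $q$ and $K$, maximising the sample eigenvalue over the finitely many boxes therefore selects the correct split of the support with probability tending to one.

Let $\mathcal E_{K,q}(t)$ be the infimum of $\sup_{\boldsymbol\omega}\mathrm{eff}(\boldsymbol\omega)$ over one-slice models. Let $t^*(K,q)$ be the smallest $t$ with $\mathcal E_{K,q}(t)\ge1/2$.

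**Proposition 4.1:** *There are absolute constants $c,C,q_0>0$ for which the following statements hold for all $K\ge3$ and $q\ge1$. Put*
$$\Delta=\min\left\{1,\ \frac1q\left(1+\frac{\log t}{\log\ell}\right)^2\right\}.$$

(1) *For every $t\ge1$, $\mathcal E_{K,q}(t)\le C\Delta$.*

(2) *For $t\ge(q\ell)^2$, $\mathcal E_{K,q}(t)\ge c\Delta$. In every one-slice model this bound is attained in expectation by $\gamma_D$ with*
$$D=\max\left\{1,\left\lfloor\frac{\log t}{4\log(10\ell)}\right\rfloor\right\}.$$

(3) *For every $q$, $t^*(K,q)\le\ell^{C\sqrt q}$. For $q\ge q_0$, $t^*(K,q)\ge\ell^{c\sqrt q}$.*

For fixed $K\ge3$, any number of frequencies that is polynomial in $q$ has worst-case efficiency $O(\log^2q/q)$. On the other hand, far fewer than $2^q$ frequencies guarantee efficiency one half. The restriction $K\ge3$ is necessary.

**Proposition 4.2:** *For $K=2$ and all $q,t\ge1$, $\mathcal E_{2,q}(t)\ge t/(t+2)$. In particular, $t^*(2,q)\le2$.*

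The frequencies used for Proposition 4.2 depend on which components the box constrains. So in one-slice models, 50 well-chosen frequencies guarantee efficiency above $0.96$ for binary components, whatever $q$ is. With a third level, the guarantee is $O(1/q)$.

## 5. Numerical examples

The values below come from exact formulas, and no simulation is involved. The first model illustrates the staircase. The second shows why the weights in Section 2.3 matter.

**Model 5.1:** *The label $\mathbf B$ is uniform on $\{0,1\}^q$, and $\mathrm E(U\mid\mathbf B)$ is a nonzero multiple of $\prod_jB_j-2^{-q}$.*

The products of the variables $2B_j-1$ are orthonormal, and every nonempty product has the same coefficient in $\prod_jB_j$. Hence $\lambda_D/\lambda=\sum_{k=1}^D\binom qk/(2^q-1)$. Table 1 gives the limits in Proposition 3.1.

**Table 1.** Limiting worst-case efficiency in Model 5.1 with $q=5$ and $t=\lceil\log^sK\rceil$.

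| $s$ | $(0,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ | $(10,\infty)$ |
|---|---|---|---|---|---|---|
| Efficiency | 0 | 0.161 | 0.484 | 0.806 | 0.968 | 1 |

**Model 5.2:** *Let $Y\in\{0,1,2\}$ with $\Pr(Y=y\mid U)=p_y+\delta(y-1)\,\mathrm{sgn}(U)$, where all $p_y>0$ and $0<\delta\le\min(p_0,p_2)$.*

Here $\mathrm E(U\mathrm e^{\mathrm i\omega Y})$ is proportional to $\mathrm e^{2\mathrm i\omega}-1$. Therefore $\boldsymbol\theta^{\mathrm T}\boldsymbol\phi_{\boldsymbol\omega}(y)$ is proportional to $(y-1)\sum_j\sin^2\omega_j$. For all frequencies with $\boldsymbol\theta\ne\mathbf0$, unweighted FT has the asymptotic variance of least squares. Relative to three-slice SIR,
$$\frac{\rho^2}{\lambda}=\frac4{(1/p_0+1/p_2)\,\mathrm{Var}\,Y}.$$
This equals $0.145$ at $(p_0,p_1,p_2)=(0.01,0.49,0.5)$. It tends to zero as $p_0\to0$ with $p_2$ fixed. By contrast, weighted FT with one frequency outside $\pi\mathbb Z$ coincides with SIR, because $1$, $\cos\omega y$ and $\sin\omega y$ span all functions on three points.

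## 6. Discussion

For a univariate ordinal response, the number of frequencies needed to match one cut grows only like $\log^2K$. This slow growth is consistent with the good performance of a moderate fixed number in the simulations of Weng and Yin (2018). For many responses with at least three levels, no polynomial number of frequencies is guaranteed to match even one rectangular slice.

These are worst-case results for normal single-index models, with $n\to\infty$ taken before $K$ or $q$. The unfavourable response laws are specially constructed and our constants are large, so the bounds describe growth rates and do not prescribe $t$ for a particular data set. The upper bounds apply to unweighted FT, but the guarantees are proved for weighted FT. We have not determined the best guarantee without weights, or the exact order of $\mathcal E_{K,q}(t)$ for all $t<(q\ell)^2$.

## Appendix

A *trigonometric sum* means a real function $h=a_0+\mathbf a^{\mathrm T}\boldsymbol\phi_{\boldsymbol\omega}$ with at most $t$ frequencies. Translating the argument, or fixing or averaging some coordinates, gives another such sum. Put $r=2t+1$. We write $\|M\|$ for the spectral norm of a matrix and $\|h\|_\nu$ for the $L^2(\nu)$ norm.

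We use two classical facts. First, $h$ is a combination of at most $r$ complex exponentials, so any matrix $\{h(\mathbf u_a+\mathbf v_b)\}_{a,b}$ has rank at most $r$. The trace norm of a matrix of rank at most $r$ is at most $\sqrt r$ times its Frobenius norm. Hence, for probability vectors $\alpha,\alpha'$ and any complex matrix $M$,
$$\Big|\sum_{a,b}M_{ab}\sqrt{\alpha_a\alpha'_b}\;h(\mathbf u_a+\mathbf v_b)\Big|\le\sqrt r\,\|M\|\Big\{\sum_{a,b}\alpha_a\alpha'_b\,h(\mathbf u_a+\mathbf v_b)^2\Big\}^{1/2}.\tag{A1}$$

Second, Hilbert's inequality states that a matrix with entries $1/(x-y)$, indexed by distinct $x\in\mathbb Z$ and distinct $y\in\mathbb Z+\frac12$, has norm at most $\pi$. Indeed,
$$\frac1{2\pi}\int_0^{2\pi}\mathrm e^{\mathrm i(x-y)s}\,\mathrm ds=\frac{\mathrm i}{\pi(x-y)},$$
and each of the families $\{\mathrm e^{\mathrm ixs}\}$ and $\{\mathrm e^{\mathrm iys}\}$ is orthonormal.

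**Proof of Proposition 2.1:** Let $\Gamma=\mathrm{Var}\,\boldsymbol\phi(\mathbf Y)$ and $\hat\Xi=\hat\Sigma^{-1}\hat H$. Then
$$\hat\Xi-\mathbf e_1\boldsymbol\theta^{\mathrm T}=\hat\Sigma^{-1}\,\widehat{\mathrm{Cov}}\{\mathbf X,\boldsymbol\phi(\mathbf Y)-\boldsymbol\theta U\}.$$
The corresponding population covariance is zero, and $\mathbf X_0$ is independent of $(U,\mathbf Y)$. So this difference is $O_p(n^{-1/2})$. Its last $p-1$ rows, multiplied by $\sqrt n$, converge to independent $N(\mathbf0,\Gamma-\boldsymbol\theta\boldsymbol\theta^{\mathrm T})$ vectors.

The matrix (1) converges to $(\boldsymbol\theta^{\mathrm T}W\boldsymbol\theta)\mathbf e_1\mathbf e_1^{\mathrm T}$, so $\hat{\boldsymbol\beta}\to\mathbf e_1$. The eigenvector equation makes $\hat{\boldsymbol\beta}$ proportional to $\hat\Xi\hat{\mathbf v}$, where $\hat{\mathbf v}=\hat W\hat H^{\mathrm T}\hat{\boldsymbol\beta}\to\mathbf v=W\boldsymbol\theta$. The limiting covariance of $\sqrt n\,\hat{\mathbf b}$ is therefore
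$$\frac{\mathbf v^{\mathrm T}(\Gamma-\boldsymbol\theta\boldsymbol\theta^{\mathrm T})\mathbf v}{(\mathbf v^{\mathrm T}\boldsymbol\theta)^2}\,I=(\rho^{-2}-1)I .$$
Since $\ker\Gamma\subseteq\ker\hat\Gamma$ almost surely and $\hat\Gamma\to\Gamma$, we have $\hat\Gamma^+\to\Gamma^+$. The vector $\Gamma^+\boldsymbol\theta$ is the regression coefficient of $U$ on $\boldsymbol\phi(\mathbf Y)$, and it maximises $\rho^2$. This proves part 1.

For part 2, rotating $\mathbf X_0$ reduces the claim to the first coordinate of $\hat{\mathbf b}$. Write the derivative of that coordinate of $\mathcal G$ as $\sum_{k=1}^p\mathbf v_k^{\mathrm T}\boldsymbol\delta_k$, where $\boldsymbol\delta_k$ is the increment in row $k$. Varying $\boldsymbol\vartheta$ in the assumed identity gives $\mathbf v_1=\mathbf0$. Varying $\mathbf b$ gives $\mathbf v_2^{\mathrm T}\boldsymbol\theta=1$. The limiting variance is thus at least $\mathbf v_2^{\mathrm T}\Gamma\mathbf v_2-1$, which is at least $R^{-2}(\boldsymbol\phi)-1$. ∎

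**Proof of Proposition 2.2:** On $\{0,\dots,K-1\}$, expand
$$1(y\notin I_j)=\sum_{k=0}^{K-1}b_{jk}\mathrm e^{2\pi\mathrm iky/K}.$$
We have $|b_{j0}|\le1$. For $k\ne0$, summing a geometric series gives
$$|b_{jk}|\le\frac1{K\sin(\pi k/K)}\le\frac1{2\min(k,K-k)} .$$
So each allowed factor, and also the constant 1, equals $\mathrm E(\zeta\,\mathrm e^{\mathrm i\boldsymbol\xi^{\mathrm T}\mathbf y})$. Here $\boldsymbol\xi$ is an elementary frequency and $\zeta$ is a function of its pair $(j,k)$ with $|\zeta|\le\ell$.

Pad each product to $D$ factors with the constant 1, and use independent pairs for the $D$ positions. This gives $Q(\mathbf y)=\mathrm E(\zeta\,\mathrm e^{\mathrm i\boldsymbol\omega^{\mathrm T}\mathbf y})$ on the grid, with $\boldsymbol\omega\sim\gamma_D$ and $|\zeta|\le M$.

For independent copies $(\zeta_j,\boldsymbol\omega_j)$, put $h(\mathbf y)=t^{-1}\sum_j\mathrm{Re}(\zeta_j\mathrm e^{\mathrm i\boldsymbol\omega_j^{\mathrm T}\mathbf y})$. Its mean over the draws is $Q$. The mean of $\mathrm{Var}\,h(\mathbf Y)$ over the draws is at most $\mathrm{Var}\,Q(\mathbf Y)+M^2/t$. Now average the inequality
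$$|\mathrm{Cov}\{U,h(\mathbf Y)\}|\le R(\boldsymbol\phi_{\boldsymbol\omega})\{\mathrm{Var}\,h(\mathbf Y)\}^{1/2}\tag{A2}$$
over the draws and apply the Cauchy–Schwarz inequality. ∎

The upper bound in Proposition 3.1 rests on the following lemma. A distribution proportional to $1/|x-y|$ is used by Srinivasan and Yehudayoff (2023) to bound discrepancy. We mix such distributions over scales so that the bound involves the $L^2$ norm under the resulting law itself.

**Lemma A.1:** *For each $L\ge1$ there is a symmetric law $\nu$ on $\{k\in\mathbb Z+\frac12:|k|<2^{L-1}\}$ with the following property. If $\mathbf V\sim\nu^{\otimes q}$, then for every trigonometric sum $h$ and every nonempty $J\subseteq\{1,\dots,q\}$,*
$$\Big|\mathrm E\Big\{h(\mathbf V)\prod_{j\in J}\mathrm{sgn}\,V_j\Big\}\Big|\le\sqrt r\,(22/L)^{|J|}\,\|h\|_{\nu^{\otimes q}} .$$

**Proof:** For $i=0,\dots,L-1$, put $N_i=2^i$ and $a_i=L-i$. Let $x$ be uniform on $\{1,\dots,N_i\}$, and let $y$ be independent and uniform on $\{\frac12,\dots,N_i+\frac12\}$. The law of $x-y$ is
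$$\tau_i(k)=\frac{w_i(k)}{N_i},\qquad w_i(k)=\Big(1-\frac{|k|+1/2}{N_i+1}\Big)_+,\qquad k\in\mathbb Z+\tfrac12 .$$
Define $\nu(k)=Z^{-1}\sum_ia_iw_i(k)/|k|$, where $Z$ is the normalising constant.

The weight $w_i(k)$ is nondecreasing in $i$ and vanishes unless $N_i>|k|$. Therefore
$$\sum_{l\le i}\tau_l(k)\le w_i(k)\sum_{l:\,2^l>|k|}2^{-l}\le\frac{2w_i(k)}{|k|}.$$
Since $\sum_{i\ge l}a_i\ge a_l^2/2$, it follows that
$$4Z\nu\ge\sum_la_l^2\tau_l,\qquad\text{and hence}\qquad Z\ge L^3/12 .\tag{A3}$$

Average $h$ over the coordinates outside $J$. This preserves the expectation to be bounded and does not increase the norm. So we may take $h$ to be a function of $s=|J|$ variables. The expectation then equals $Z^{-s}\sum_{\mathbf i}a_{\mathbf i}S_{\mathbf i}$, where $\mathbf i=(i_1,\dots,i_s)$, $a_{\mathbf i}=\prod_ja_{i_j}$, and
$$S_{\mathbf i}=\sum_{\mathbf k}h(\mathbf k)\prod_j\frac{w_{i_j}(k_j)}{k_j}=\prod_j\frac1{N_{i_j}+1}\ \sum_{\mathbf x,\mathbf y}\frac{h(\mathbf x-\mathbf y)}{\prod_j(x_j-y_j)} .$$
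In the last sum, $x_j$ and $y_j$ range over the sets that define $\tau_{i_j}$.

Apply (A1) with uniform weights to the tensor product of $s$ Hilbert matrices. This gives $|S_{\mathbf i}|\le\pi^s\sqrt r\,\|h\|_{\tau_{\mathbf i}}$, where $\tau_{\mathbf i}=\bigotimes_j\tau_{i_j}$. By the Cauchy–Schwarz inequality and the $s$-fold tensor power of (A3),
$$\sum_{\mathbf i}a_{\mathbf i}\|h\|_{\tau_{\mathbf i}}\le L^{s/2}\Big(\sum_{\mathbf i}a_{\mathbf i}^2\|h\|^2_{\tau_{\mathbf i}}\Big)^{1/2}\le(4LZ)^{s/2}\|h\|_{\nu^{\otimes s}} .$$
The lemma follows because $2\pi\sqrt{L/Z}\le2\pi\sqrt{12}/L<22/L$. ∎

**Proof of Proposition 3.1:** *Lower bound.* The bound is trivial if $\lambda_D=0$. Otherwise let $Q$ be the least squares projection of $U$ on the polynomials of degree at most $D$ in $\mathbf B$. Its coefficients depend only on $\mathcal L$, and $\mathrm{Cov}(U,Q)=\mathrm{Var}\,Q=\lambda_D$. Proposition 2.2 applies with factors $B_j/q$ and $M\le C\ell^D$. This gives the left side of (2), after enlarging $C$.

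*Upper bound.* Let $L=\lfloor\log_2K\rfloor$, so that $\ell\le4L$, and take $\nu$ from Lemma A.1. Draw $(U,\mathbf B)$ from $\mathcal L$, independently of $\mathbf X_0$. Given $(\mathbf X,\mathbf B)$, draw $\mathbf V$ from $\nu^{\otimes q}$ conditioned on $1(V_j>0)=B_j$ for all $j$. Put $Y_j=V_j+2^{L-1}-\frac12$ and $c_j=2^{L-1}-1$.

This model belongs to the class. It has $\mathrm E(U\mid\mathbf Y)=\mathrm E(U\mid\mathbf B)$, so $\mathrm{eff}\le1$. If $p_*$ is the smallest slice probability, the law of $\mathbf V$ is at least $2^qp_*\,\nu^{\otimes q}$.

Let $h(\mathbf V)$ be a trigonometric sum with mean zero and variance one. Then $\|h\|^2_{\nu^{\otimes q}}\le1/(2^qp_*)$. Expand
$$\mathrm E\{h(\mathbf V)\mid\mathbf B\}=\sum_Jg_J\prod_{j\in J}(2B_j-1).$$
Under $\nu^{\otimes q}$ the signs are independent and fair, and the conditional law given the signs is the same as in our model. So $g_J$ is the expectation appearing in Lemma A.1.

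Write the expansion as $g_{\le}+g_{>}$, according as $|J|\le D$ or $|J|>D$. Lemma A.1 gives $\max|g_>|\le\delta$, where $\delta=C\sqrt t/\ell^{D+1}$. Hence $g_\le$ has standard deviation at most $1+\delta$. Since $\mathbf V$ is independent of $U$ given $\mathbf B$,
$$|\mathrm{Cov}\{U,h(\mathbf V)\}|=|\mathrm{Cov}(U,g_\le+g_>)|\le\sqrt{\lambda_D}\,(1+\delta)+\sqrt\lambda\,\delta\le\sqrt{\lambda_D}+2\sqrt\lambda\,\delta .$$
This holds for all frequencies and coefficients, which proves (2).

Part 1 follows at once. For part 2, use the lower bound with $D=k$ and the upper bound with $D=k-1$. ∎

The next lemma groups the response components into blocks of four. Its use of orthogonal matrix components follows Sherstov (2011) and Lee and Zhang (2010). The $4\times4$ sign matrix in the first construction is Sherstov's.

**Lemma A.2:** *Let $K\ge3$. There are a box $A_0$, laws $\nu_0,\nu_1,\nu_*$ on $\{0,\dots,K-1\}^4$, and a number $\kappa\ge\sqrt2$ such that:*

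(a) *$\nu_0(A_0)=1$ and $\nu_1(A_0)=0$;*

(b) *$\log\kappa\ge c\log\ell$ for an absolute constant $c>0$;*

(c) *for every $m\ge1$ and every trigonometric sum $h$ on $\mathbb R^{4m}$, the polynomial*
$$f(z)=\int h\,\mathrm dF_z,\qquad F_z=\Big(\frac{1-z}2\nu_0+\frac{1+z}2\nu_1\Big)^{\otimes m},$$
*satisfies $|f(z)|\le\sqrt r\,\|h\|_{\nu_*^{\otimes m}}$ for all complex $|z|\le\kappa$.*

**Proof:** We construct a probability matrix $\Pi$ with positive marginals $\alpha,\alpha'$, signs $\sigma_{ab}$ with $\sum\Pi_{ab}\sigma_{ab}=0$, and vectors $\mathbf u_a,\mathbf v_b$. Every sum $\mathbf u_a+\mathbf v_b$ will lie in the grid, and will lie outside $A_0$ exactly when $\sigma_{ab}=1$.

Let $\nu_0,\nu_1,\nu_*$ be the laws of $\mathbf u_a+\mathbf v_b$ under the probabilities $\Pi_{ab}(1-\sigma_{ab})$, $\Pi_{ab}(1+\sigma_{ab})$ and $\alpha_a\alpha'_b$, respectively. Then (a) holds. Put
$$(M_z)_{ab}=\frac{\Pi_{ab}(1+z\sigma_{ab})}{\sqrt{\alpha_a\alpha'_b}} .$$
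Inequality (A1), applied to $M_z^{\otimes m}$, gives (c) provided that $\|M_z\|\le1$ for $|z|\le\kappa$.

*Case $3\le K<300$.* Let $\mathbf u_a$ range over the four vectors $(i,1-i,j,1-j)$ with $i,j\in\{0,1\}$. Let $\mathbf v_b$ range over the four unit vectors. Take $\Pi$ uniform, $A_0=\{0,1\}^4$ and $\sigma_{ab}=2\mathbf u_a^{\mathrm T}\mathbf v_b-1$.

The rows of $\sigma$ are $\pm(1,-1,1,-1)$ and $\pm(1,-1,-1,1)$. So its row and column sums vanish, and its norm is $2\sqrt2$. Hence $M_z=(\mathbf1\mathbf1^{\mathrm T}+z\sigma)/4$ has norm $\max(1,|z|/\sqrt2)$. Take $\kappa=\sqrt2$.

*Case $K\ge300$.* Let $N=\lfloor(K-1)/3\rfloor$. Index rows by $(x,s)$ and columns by $(y,s')$, where $x\in\{1,\dots,N\}$, $y\in\{\frac12,\dots,N-\frac12\}$ and $s,s'\in\{-1,1\}$. Take $\Pi\propto1/|x-y|$ and $\sigma=ss'\,\mathrm{sgn}(x-y)$. Index the four coordinates by $(i,j)\in\{-1,1\}^2$, and set
$$u_{ij}(x,s)=\begin{cases}ijx,&s=i,\\-N,&s\ne i,\end{cases}\qquad v_{ij}(y,s')=\begin{cases}-ijy,&s'=j,\\-N-\frac12,&s'\ne j.\end{cases}$$
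Coordinate $(s,s')$ of $\mathbf u+\mathbf v$ equals $ss'(x-y)$, and the other three coordinates are negative. All coordinates belong to $\{-2N-\frac12,\dots,N-\frac12\}$. Add $2N+\frac12$ to each coordinate of $\mathbf v$. The sums then lie in the grid, and $A_0=\{0,\dots,2N\}^4$ has the required property.

Let $d_x$ and $d'_y$ be the row and column sums of the matrix $(1/|x-y|)$. Each is at least $\sum_{l=1}^N(l-\frac12)^{-1}\ge\log N$. We have
$$M_z=\left(\frac{|x-y|^{-1}}{\sqrt{d_xd'_y}}\right)\otimes E_++z\left(\frac{(x-y)^{-1}}{\sqrt{d_xd'_y}}\right)\otimes E_-,$$
where $E_+=(1/2)_{s,s'}$ and $E_-=(ss'/2)_{s,s'}$ are complementary orthogonal projections. The first matrix in parentheses has norm at most 1, by the Cauchy–Schwarz inequality. The second has norm at most $\pi/\log N$, by Hilbert's inequality. Take $\kappa=(\log N)/\pi$, which exceeds $\sqrt2$ because $N\ge99$.

These two choices of $\kappa$ satisfy (b). ∎

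**Proof of Proposition 4.1:** Put $\chi=1-2\cdot1_A$. In a one-slice model $\mathrm E(U\mid\mathbf Y)=\pm\sqrt\lambda\,\chi(\mathbf Y)$. So $\mathrm{eff}(\boldsymbol\omega)$ is the largest value of $\mathrm{corr}^2\{\chi(\mathbf Y),h(\mathbf Y)\}$ over trigonometric sums with those frequencies. In particular, it is at most one.

*Part 1.* Use the objects of Lemma A.2. Put
$$m=\lfloor q/4\rfloor,\qquad D=\lceil\log r/(2\log\kappa)\rceil .$$
Then $\sqrt r\le\kappa^D$ and $1\le D\le C(1+\log t/\log\ell)$. If $m<8D^2$, then $\Delta$ is bounded below by an absolute constant and there is nothing to prove. So assume that $\eta=D^2/m\le1/8$. Set the last $q-4m$ response components to zero, and take $A=A_0^m$ in the others.

Markov's inequality for polynomials gives $|g'(-1)|\le D^2\max_{[-1,1]}|g|$ whenever $\deg g\le D$. By the Hahn–Banach and Riesz representation theorems, there is a probability measure $\Lambda$ on $[-1,1]$ such that
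$$|g'(-1)|\le D^2\int|g|\,\mathrm d\Lambda\qquad\text{whenever }\deg g\le D .\tag{A4}$$

Let $F_{\rm out}$ be the law in which one uniformly chosen block follows $\nu_1$ and the others independently follow $\nu_0$. Define
$$G=\eta\,\nu_*^{\otimes m}+\eta\int F_z\,\Lambda(\mathrm dz),\qquad F=G+a_0F_{-1}+a_1F_{\rm out},$$
where $a_0=\frac12-G(A)$ and $a_1=\frac12-G(A^c)$. The measure $G$ has mass $2\eta\le1/4$. Hence $a_0,a_1\in[\frac14,\frac12]$ and $|a_0-a_1|\le2\eta$.

Since $F_{-1}(A)=1$ and $F_{\rm out}(A)=0$, $F$ is a probability law with $F(A)=\frac12$. Draw $\mathbf Y$ from $F(\cdot\mid A)$ when $U\le0$, and from $F(\cdot\mid A^c)$ when $U>0$. This is a one-slice model, and it does not depend on the frequencies.

Let $h$ be any trigonometric sum with mean zero and variance one under $F$. Define $f$ as in Lemma A.2. Since $F$ dominates each of its weighted components,
$$|f(-1)|\le2,\qquad\int|f|\,\mathrm d\Lambda\le\eta^{-1/2},\qquad\|h\|_{\nu_*^{\otimes m}}\le\eta^{-1/2}.$$

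By Lemma A.2(c) and Cauchy's estimate, the coefficient of $z^k$ in $f$ has modulus at most $\eta^{-1/2}\kappa^{D-k}$. Let $g$ be the part of $f$ of degree at most $D$. As $\kappa\ge\sqrt2$,
$$\max_{[-1,1]}|f-g|\le\eta^{-1/2}\sum_{j\ge1}2^{-j/2}\le3\eta^{-1/2},$$
$$|(f-g)'(-1)|\le\eta^{-1/2}\sum_{j\ge1}(D+j)2^{-j/2}\le11D\eta^{-1/2}.$$
Together with (A4), these bounds give $|f'(-1)|\le15D^2\eta^{-1/2}$.

Differentiating the product that defines $F_z$ shows that $\int h\,\mathrm dF_{\rm out}=f(-1)+2f'(-1)/m$. Therefore
$$\begin{aligned}\Big|\int\chi h\,\mathrm dF\Big|&\le|a_1-a_0|\,|f(-1)|+\frac{2a_1}m|f'(-1)|+\int|h|\,\mathrm dG\\&\le4\eta+15\sqrt\eta+\sqrt{2\eta}\ \le\ 18\sqrt\eta .\end{aligned}$$
Thus $\mathrm{eff}\le324D^2/m$ for all frequencies. Since $m\ge q/8$, part 1 follows.

*Part 2.* Let $s(\mathbf y)=q^{-1}\sum_j1(y_j\notin I_j)$, and let $T_D$ be the Chebyshev polynomial of degree $D\ge1$. Following Nisan and Szegedy (1994), put
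$$Q=1-\frac{T_D(1+2/q-2s)}{T_D(1+2/q)} .$$
On $A$ we have $Q=0$. Off $A$ we have $1/q\le s\le1$, so
$$|Q-1|\le\varepsilon,\qquad\varepsilon=\frac1{T_D(1+2/q)}\le\frac1{1+2D^2/q}.$$
The last inequality uses $T_D(1)=1$, $T_D'(1)=D^2$ and convexity on $[1,\infty)$.

The polynomial $T_D(1+2/q-2s)$ has only positive zeros in $s$. So its coefficients alternate in sign, and their absolute values sum to $T_D(3+2/q)\le10^D$. The constant term of $Q$ is zero. Hence Proposition 2.2 applies with $M\le(10\ell)^D$.

Let $a=\mathrm E\{Q(\mathbf Y)\mid\mathbf Y\notin A\}$. Then $\mathrm{Cov}(\chi,Q)=a/2$, so
$$\mathrm E_{\boldsymbol\omega}\,\mathrm{eff}\ge\frac{a^2/4}{\mathrm{Var}\,Q+M^2/t},\qquad a\ge1-\varepsilon\ge\frac23\min\Big(1,\frac{D^2}q\Big).\tag{A5}$$
Since $0\le Q\le2$, we have $\mathrm{Var}\,Q\le2\,\mathrm EQ=a$.

For the stated $D$, $M^2\le\max(100\ell^2,\sqrt t)$. When $t\ge(q\ell)^2$, this gives $M^2/t\le100/q\le150a$. The expected efficiency is therefore at least $a/604$. Finally, $D\ge c(1+\log t/\log\ell)$ because $\ell>3$. This proves part 2.

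*Part 3.* Take $D=\lceil\sqrt q\,\rceil$ in (A5). Then $\varepsilon\le1/3$, $a\ge2/3$, and
$$\mathrm{Var}\,Q=\frac{a^2}4+\frac12\mathrm{Var}(Q\mid\mathbf Y\notin A)\le\frac{a^2}4+\frac1{18}.$$
The expected efficiency is at least $1/2$ once $t\ge18(10\ell)^{2D}$. This gives $t^*\le\ell^{C\sqrt q}$.

Conversely, part 1 gives $1+\log t^*/\log\ell\ge\sqrt{q/(2C)}$. For $q\ge q_0$, this implies $t^*\ge\ell^{c\sqrt q}$. ∎

**Proof of Proposition 4.2:** For $K=2$, a box has the form $A=\{\mathbf y:y_j=y_j^0\text{ for }j\in J\}$. Let the coordinates of $\boldsymbol\omega$ in $J$ be independent and uniform on $\{0,\pi\}$, and set the others to zero. Then $\cos\{\boldsymbol\omega^{\mathrm T}(\mathbf y-\mathbf y^0)\}$ equals 1 on $A$. At each point outside $A$ it is a fair random sign.

Let $h$ be the average of $t$ independent copies of this function. Its mean over the draws is $1_A$, and the mean of $\mathrm{Var}\,h(\mathbf Y)$ is at most $1/4+1/(2t)$. Also $\mathrm{Cov}^2(U,1_A)=\lambda/4$. Averaging (A2) and applying the Cauchy–Schwarz inequality gives
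$$\mathrm E_{\boldsymbol\omega}\,\mathrm{eff}\ge\frac{1/4}{1/4+1/(2t)}=\frac t{t+2}.\qquad∎$$
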